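# An Elementary Approach to Lifting Minimal Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the infinite relaxation of a mixed-integer program whose basic variables range over the integral points of a rational polyhedron. Conforti, Cornuéjols, and Zambelli proved that a minimal valid function for the continuous variables agrees near the origin with all its minimal liftings. Their proof rests on the structure theory of maximal $S$-free convex sets. We give a short proof from the definitions that needs neither this theory nor Diophantine approximation. We also recover their geometric description of lifting coefficients and their covering criterion for unique lifting. For the simplex $\operatorname{conv}\{0,ne_1,\dots,ne_n\}$, we replace their covering argument by a single rounding step.

*Subject classifications:* integer programming; cutting planes; lifting.

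## 1. Introduction

Lifting, which goes back to Padberg (1973), extends an inequality that is valid when some variables are fixed at zero to one that is valid when they are released. The resulting coefficients may depend on the order of release, and it is useful to know when they do not. Conforti et al. (2011) studied this question for cuts derived from several tableau rows. This paper simplifies their proofs. We start with the model.

Let $S=\{x\in\mathbb Z^n\mid Ax\le b\}$ be nonempty, where $A$ is an integral matrix, and let $f\in\mathbb R^n\setminus S$. Consider

$$
f+\sum_{r\in\mathbb R^n}rs_r+\sum_{r\in\mathbb R^n}ry_r\in S,\qquad s_r\in\mathbb R_+,\quad y_r\in\mathbb Z_+, \tag{1}
$$

and its continuous part

$$
f+\sum_{r\in\mathbb R^n}rs_r\in S,\qquad s_r\in\mathbb R_+. \tag{2}
$$

Only finitely many variables may be nonzero. A pair of functions $\psi,\pi:\mathbb R^n\to\mathbb R$ is *valid* if $\sum\psi(r)s_r+\sum\pi(r)y_r\ge1$ for all solutions of (1). In that case $\pi$ is a *lifting* of $\psi$. A single function $\psi$ is *valid* if $\sum\psi(r)s_r\ge1$ for all solutions of (2). *Minimal* always refers to the pointwise order. A valid pair is *extreme* if it is not the average of two distinct valid pairs.

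For $d\in\mathbb R^n$, let $\pi_l(d)$ be the least $\lambda$ such that

$$
\sum_r\psi(r)s_r+\lambda y_d\ge1\quad\text{for all solutions of (1) with } y_r=0 \text{ for } r\ne d. \tag{3}
$$

Every lifting $\pi$ satisfies $\pi\ge\pi_l$. Moreover $\min\{\pi,\psi\}$ is again a lifting, since the value of any $y_r$ can be transferred to $s_r$. Hence

$$
\pi_l\le\pi\le\psi\quad\text{for every minimal lifting }\pi. \tag{4}
$$

The central result of Conforti et al. (2011), their Theorem 5, says that these bounds meet near the origin. The case $S=\mathbb Z^2$ is due to Dey and Wolsey (2008, 2010a).

**Theorem 1.** *Let $\psi$ be a minimal valid function for (2). There is an $\varepsilon>0$ such that $\pi_l(d)=\pi(d)=\psi(d)$ for every minimal lifting $\pi$ of $\psi$ and every $d$ with $\|d\|\le\varepsilon$.*

The original statement also assumes that $S$ is full-dimensional and that $f\in\operatorname{conv}(S)$. We use neither assumption.

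Call a convex set *$S$-free* if its interior misses $S$. The original proof starts from two theorems of Basu et al. (2010): minimal valid functions correspond to maximal $S$-free convex sets, and these sets are polyhedra with a point of $S$ in the relative interior of each facet. The deduction from there is brief, and most of the work lies in those two theorems. Their proofs use the theorem of Lovász (1989) on lattice-free sets, Dirichlet's approximation theorem, projection along rational subspaces, and polarity. The shorter proofs of Lovász's theorem by Averkov (2013a) and Basu et al. (2015) treat $S=\mathbb Z^n$ and use Minkowski's convex body theorem. Basu et al. (2013) determine the entire region where $\pi_l=\psi$, again starting from the structure theory.

Our proof never produces points on the facets. Minimality gives, almost immediately, points that are much closer to one facet than to the others. A monotone subsequence argument keeps these points uniformly away from the other facets, and this turns out to be enough. The only outside facts used for Theorem 1 are the Bolzano–Weierstrass theorem and the existence of subgradients of a finite convex function.

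In §2 we prove Theorem 1, together with the other two general theorems of Conforti et al. (2011), their Theorems 4 and 7. In §3 we prove their Theorem 12, on the simplex. To our knowledge, the new arguments are the proof of Lemma 4, the passage from it to Theorem 1, and the proof of Theorem 6. The other steps are known, and we include their proofs to keep the account complete.

## 2. Lifting and Minimal Valid Functions

Write $X=S-f$. A function is *sublinear* if it is subadditive and positively homogeneous. For such a function, the least value of $\sum\psi(r)s_r$ subject to $\sum rs_r=u$ and $s\ge0$ is $\psi(u)$. Thus a sublinear function is valid exactly when it is at least $1$ on $X$.

The first lemma is known. The reduction to sublinear functions follows Dey and Wolsey (2010b) and Basu et al. (2010). The parity step is the argument of Bell (1977) and Scarf (1977) for the theorem of Doignon (1973). Averkov (2013b) combined that theorem with compactness to bound the number of facets of maximal $S$-free sets, and we apply his idea directly to functions.

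**Lemma 2.** *Every minimal valid function $\psi$ is the maximum of finitely many linear functions.*

*Proof.* Let $\bar\psi(u)$ be the infimum of $\sum\psi(r)s_r$ over finitely supported $s\ge0$ with $\sum rs_r=u$. It is finite, because $1-\psi(x-u)\le\bar\psi(u)\le\psi(u)$ for any $x\in X$. It is sublinear and at least $1$ on $X$, so $\psi=\bar\psi$ by minimality. Consequently the set $K=\{a\mid ar\le\psi(r)\text{ for all }r\}$ is compact, and each $x\in X$ has a subgradient $a_x\in K$ with $a_xx=\psi(x)\ge1$.

Let $Y=X\cap[-N,N]^n$, with $N$ large enough that $Y\ne\emptyset$. The finite system $a_xu<1$, $x\in Y$, has no solution $u\in Y$. Treat its inequalities one at a time. If no point of $Y$ satisfies the other inequalities, delete the current one. Otherwise raise its right-hand side to the least value of its left-hand side on such points.

The final system still has no solution in $Y$. Each surviving inequality $au<\beta$ has a point $u\in Y$ with $au=\beta$ that satisfies all the others. If two of these points differed by a vector of $2\mathbb Z^n$, their midpoint would be a solution in $Y$. So at most $2^n$ inequalities survive.

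Allowing repetitions, we obtain $a_1^N,\dots,a_{2^n}^N\in K$ with $\max_i a_i^Nx\ge1$ on $Y$. Along a subsequence of values of $N$, these vectors converge to $a_1,\dots,a_{2^n}\in K$. The function $r\mapsto\max_i a_ir$ is at least $1$ on $X$ and at most $\psi$ everywhere, so it equals $\psi$. □

The next statement contains Theorem 4 of Conforti et al. (2011). It is the usual formula for lifting one variable.

**Proposition 3.** *Let $\psi(r)=\max_{1\le i\le t}a_ir$ be valid. Then (3) holds if and only if*

$$
B(\lambda)=\{(x,z)\in\mathbb R^{n+1}\mid a_i(x-f)+(\lambda-a_id)z\le1,\ i=1,\dots,t\}
$$

*is $(S\times\mathbb Z_+)$-free. Moreover,*

$$
\pi_l(d)=\sup_{x\in X,\ k\in\{1,2,\dots\}}\frac{1-\psi(x-kd)}{k}\ \le\ \psi(d). \tag{5}
$$

*Proof.* Fix $y_d=k$ and minimize over $s$. Then (3) becomes $\psi(x-kd)+k\lambda\ge1$ for all $x\in X$ and $k\in\mathbb Z_+$. This says that no such point $(x+f,k)$ is interior to $B(\lambda)$, and it gives the formula for $\pi_l$. The upper bound follows from $1\le\psi(x)\le\psi(x-kd)+k\psi(d)$. □

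Until the end of the proof of Theorem 1, let $\psi$ be minimal and write $\psi(r)=\max_{1\le i\le t}a_ir$ with $t$ as small as possible. If $t=1$, letting $k\to\infty$ in (5) gives $\pi_l=\psi$, and Theorem 1 follows from (4). So assume $t\ge2$.

For every index $i$ and every integer $m\ge1$, there is an $x\in X$ with

$$
0\le m(a_ix-1)<1-a_jx\qquad\text{for all } j\ne i. \tag{6}
$$

To see this, replace $a_i$ in the maximum by the $t-1$ vectors $(ma_i+a_j)/(m+1)$, $j\ne i$. (Basu et al. (2010, Lemma 11) tilt a facet in a similar way.) The new function is at most $\psi$, and it is smaller at any point where $a_i$ alone attains the maximum. It is therefore not valid, so it is less than $1$ at some $x\in X$. This gives the strict inequalities in (6). It also gives $a_jx<1$ for $j\ne i$, which forces $a_ix\ge1$.

**Lemma 4.** *The vector $(a_1x,\dots,a_tx)$ takes only finitely many values on $\{x\in X\mid\psi(x)\le2\}$.*

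*Proof.* By (6) with $m=1$, there are points $z^1,\dots,z^t\in X$ and an $\eta>0$ such that

$$
a_iz^i\ge1\quad\text{and}\quad a_iz^i+a_jz^i+\eta\le2\qquad\text{for all } i\ne j. \tag{7}
$$

Suppose that $u^1,u^2,\ldots\in X$ satisfy $\psi(u^q)\le2$ and give pairwise distinct vectors. The entries of $A(u^q+f)$ are integers bounded above. Passing to a subsequence, we may therefore assume that each of them is constant or tends to $-\infty$. We may also assume that each sequence $a_ju^q$ is monotone, and hence nonincreasing or convergent. It follows that

$$
\delta_q:=\sup_{h\ge q}\psi(u^h-u^q)\longrightarrow0 .
$$

Fix a difference $w$ of two distinct terms of the sequence with $\psi(w)<\eta$. We claim that

$$
\psi(z+kw)\ge1\qquad\text{for all } z\in X,\ k\in\mathbb Z. \tag{8}
$$

Indeed, for fixed $q$ and large $h$, the point $z+kw+u^h-u^q$ lies in $X$. The rows of $A$ that are constant along the sequence vanish on $kw+u^h-u^q$, and the other rows tend to $-\infty$ on it. Thus $1\le\psi(z+kw)+\delta_q$, and (8) follows as $q\to\infty$.

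Choose $i$ to maximize $\mu=|a_iw|$. Then $\mu>0$. If $a_iw>0$, replace $w$ by $-w$. This preserves (8), and it preserves $\psi(w)<\eta$ because in this case $\mu<\eta$. Now $a_iw=-\mu$. Put $k=\lfloor(a_iz^i-1)/\mu\rfloor+1$. Then $a_i(z^i+kw)<1$, while for $j\ne i$, by (7),

$$
a_j(z^i+kw)<a_jz^i+(k-1)\mu+\eta\le a_jz^i+a_iz^i-1+\eta\le1 .
$$

This contradicts (8). □

*Proof of Theorem 1.* By (4), it suffices to show for each $i$ that $\pi_l(d)\ge a_id$ in a neighborhood of the origin. For each $m$, choose $x^m$ as in (6), and let

$$
\gamma_m=\min_{j\ne i}(1-a_jx^m)>0,\qquad\text{so that}\qquad 0\le a_ix^m-1<\gamma_m/m .
$$

If $\gamma_m\le1$, then $\psi(x^m)\le2$. By Lemma 4, only finitely many values $\gamma_m\le1$ occur. Hence $\gamma=\inf_m\gamma_m$ is positive.

Let $d$ lie in the neighborhood of the origin defined by $(a_i-a_j)d\le\gamma$ for all $j$. Put $k=\lfloor\gamma_m/\gamma\rfloor$, so that $k\ge1$ and $k\ge\gamma_m/(2\gamma)$. For $j\ne i$,

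$$
(a_i-a_j)(x^m-kd)\ge\gamma_m-k\gamma\ge0 .
$$

Therefore $\psi(x^m-kd)=a_i(x^m-kd)$, and (5) gives

$$
\pi_l(d)\ \ge\ a_id-\frac{a_ix^m-1}{k}\ \ge\ a_id-\frac{2\gamma}{m}.
$$

Let $m\to\infty$. □

We turn to the covering criterion, Theorem 7 of Conforti et al. (2011), which builds on Balas and Jeroslow (1980). Put

$$
W=\mathbb Z^n\cap\operatorname{lin}(\operatorname{conv}(S)),\qquad R_\psi=\{d\mid\pi_l(d)=\psi(d)\},
$$

where $\operatorname{lin}$ denotes the lineality space. Note that $X+W=X$.

For minimal $\psi$, the set $R_\psi$ is exactly the region where all minimal liftings agree with $\psi$ (Basu et al. 2013, Lemma 8). One inclusion is (4). For the other, the function equal to $\pi_l(d)$ at $d$ and to $\psi$ elsewhere is a lifting. The infimum of a chain of liftings is again a lifting, since it is bounded below by $\pi_l$ and solutions have finite support. Zorn's lemma then gives a minimal lifting with value $\pi_l(d)$ at $d$.

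**Theorem 5.** *Let $\psi$ be valid and a maximum of finitely many linear functions. Suppose that each $r\in\mathbb R^n$ has a translate $r+w^r\in R_\psi$ with $w^r\in W$. Then $\pi_l(r)=\psi(r+w^r)$, and $\pi_l$ is the smallest lifting of $\psi$, hence the only minimal one.*

*Proof.* By (5), $\pi_l$ is invariant under translation by $W$, so $\pi_l(r)=\psi(r+w^r)$. For a solution of (1), put $x=\sum rs_r+\sum ry_r\in X$. Sublinearity gives

$$
\sum\psi(r)s_r+\sum\psi(r+w^r)y_r\ \ge\ \psi\Big(x+\sum w^ry_r\Big)\ \ge\ 1 .
$$

So $\pi_l$ is a lifting, and every lifting is at least $\pi_l$. □

**Example.** Let $S=\mathbb Z$, $0<f<1$, and $\psi(r)=\max\{r/(1-f),-r/f\}$. For the first piece, the point $x=1-f$ satisfies (6) for all $m$, with $\gamma=1/f$. The proof of Theorem 1 gives $\pi_l(d)\ge d/(1-f)$ for $d\le1-f$. Symmetrically, $\pi_l(d)\ge-d/f$ for $d\ge-f$. Thus $R_\psi\supseteq[-f,1-f]$, and Theorem 5 yields Gomory's mixed-integer cut.

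## 3. Applications

Conforti et al. (2011) establish the covering property in their examples by first describing a subset of $R_\psi$. For the simplex, they then move each vector into this subset by an iterative procedure. Later approaches, which apply to larger classes of sets, use volumes modulo the lattice (Basu et al. 2012, Averkov and Basu 2015) or operations that preserve covering (Averkov and Basu 2015, Basu and Paat 2015). For the sets below, the required translate can be written down without describing $R_\psi$.

### 3.1. Wedges, Simplices, and Simple Cones

Let $1\le p\le n$. Write $L$ for the span of the unit vectors $e_1,\dots,e_p$, and put $e=e_1+\dots+e_p$ and $\Delta_p=\operatorname{conv}\{0,pe_1,\dots,pe_p\}$.

**Theorem 6.** *Suppose that $0\in S$ and $e_1,\dots,e_p\in W$. Let $B=\{x\mid a_i(x-f)\le1,\ i=0,\dots,p\}$ be $S$-free with $B\cap L=\Delta_p$, and let $\psi(r)=\max_ia_ir$. Then $R_\psi+W=\mathbb R^n$, and $\pi_l$ is the smallest lifting of $\psi$.*

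*Proof.* The function $\psi$ is valid because $B$ is $S$-free. The $p+1$ inequalities must define the $p+1$ facets of $\Delta_p$. After renumbering, $a_0(e-f)=1$, and there are $c_i>0$ with $a_i(x-f)=1-c_ix_i$ for $x\in L$ and $i=1,\dots,p$.

Given $r$, put $\lambda=\pi_l(r)$ and

$$
d=r+\sum_{i=1}^p\Big\lceil\frac{a_ir-\lambda}{c_i}\Big\rceil e_i .
$$

Then $d-r\in W$, so $\pi_l(d)=\lambda$. Also $\lambda-c_i<a_id\le\lambda$ for $i\ge1$.

Since $e\in S$, formula (5) gives $\psi(e-f-d)\ge1-\lambda$. For $i\ge1$ we have $a_i(e-f-d)=1-c_i-a_id<1-\lambda$. Hence $a_0(e-f-d)\ge1-\lambda$, that is, $a_0d\le\lambda$. Thus $\psi(d)\le\lambda=\pi_l(d)$, so $d\in R_\psi$ and Theorem 5 applies. □

Take $S=\mathbb Z^{n-1}\times\mathbb Z_+$ and $p=n-1$. Then Theorem 6 covers the simple cones with base $\Delta_{n-1}$ considered by Conforti et al. (2011). For $n=2$, these are their wedges over $[0,1]$. The choice $S=\mathbb Z^n$, $p=n$ gives the simplex itself.

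### 3.2. Extremality for the Simplex

We finish with Theorem 12 of Conforti et al. (2011). As in their proof, we use one integral point on each facet. We argue directly in place of their appeal to the extremality criterion of Dey and Wolsey (2010b).

**Theorem 7.** *Let $S=\mathbb Z^n$, and let $f$ be interior to $\Delta_n=\{x\mid a_i(x-f)\le1,\ i=0,\dots,n\}$. Put $\psi(r)=\max_ia_ir$. Then $(\psi,\pi_l)$ is valid and extreme for (1).*

*Proof.* Positive integers $x_1,\dots,x_n$ have sum at least $n$, so $\Delta_n$ is $\mathbb Z^n$-free. The pair is therefore valid by Theorem 6. Suppose it is the average of valid pairs $(\psi^1,\pi^1)$ and $(\psi^2,\pi^2)$.

Write the vertices of $\Delta_n$ as $f+r^0,\dots,f+r^n$, so that $\psi(r^j)=1$. The vertices lie in $n\mathbb Z^n$, and hence $x^i=\frac1n\sum_{j\ne i}r^j\in X$ for each $i$. Validity gives $\sum_{j\ne i}\psi^h(r^j)\ge n$ for $h=1,2$. Equality holds for the average $\psi$, so it holds for each $h$. These $n+1$ equations force $\psi^h(r^j)=1$ for all $j$.

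Any $r$ lies in the cone over some facet of $\Delta_n-f$. Thus, for some $i$, we have $r=\sum_{j\ne i}\alpha_jr^j$ with $\alpha_j\ge0$ and $\psi(r)=\sum_{j\ne i}\alpha_j$. For small $\tau>0$,

$$
x^i=\tau r+\sum_{j\ne i}\Big(\frac1n-\tau\alpha_j\Big)r^j
$$

is a nonnegative combination. Validity gives $\tau\psi^h(r)+1-\tau\psi(r)\ge1$. Hence $\psi^h\ge\psi$ for both $h$, and so $\psi^1=\psi^2=\psi$. Now $\pi^1$ and $\pi^2$ are liftings of $\psi$. Both are at least their average $\pi_l$, so both equal it. □
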